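# A weighted quadratic penalty without spurious minima for diving-wave tomography in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic penalty formulations of inverse problems are used in the hope of avoiding spurious minima, but in general they retain them. We prove that a weighted penalty has none for travel time tomography with surface data in dimension at least three. The wave speed must increase strictly with depth, be known outside a compact set, and lie in a ball of a Sobolev space of sufficiently high order. The radius of the ball is arbitrary, and caustics are allowed. We penalize the transport equation of geometrical optics with a sufficiently steep exponential weight and minimize out the state. For exact data, and all penalty parameters below a bound that grows with the steepness, the reduced function is star-convex about the true speed. Projected gradient descent therefore converges from every admissible initial model, up to an $H^{-1/2}$ error proportional to the noise. For smooth speeds, we also treat correlations of band-limited acoustic waves. With exact data, all stationary points then lie within a constant times the square root of the wavelength of the true speed, in the same norm.

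## I. Introduction

Many inverse problems ask for a coefficient $u$ and a state $y$ that solve

$$\min_{y,u}\ f(y)+g(u)\qquad\text{subject to}\qquad A(u)y=q .$$

Here $f$ measures the data misfit and $g$ encodes prior information. Penalizing the constraint and eliminating the state produces the *reduced function*

$$\widetilde\varphi(u)=\min_y\Big\{f(y)+\frac\lambda2\|A(u)y-q\|^2\Big\}.\tag{1}$$

Aravkin, Drusvyatskiy and van Leeuwen [1] proved that the Hessian of $\widetilde\varphi$ stays bounded as $\lambda$ grows, so that stationary points can be found efficiently. A main reason for relaxing the constraint, however, was the observation in [2] that the stationary point found is more often the correct one.

That observation has been hard to justify. Symes [3] showed that it fails in a one-dimensional transmission problem. Van Leeuwen and Yang [4] obtained convexity as $\lambda\to0$ when the measurements span the whole state space. For a related source extension, [5] controls all stationary points when the unknown is a single constant speed.

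This paper proves a global result with surface data and an unknown function. Let $u(x)$ be a wave speed on $\mathbb R^d$, $d\ge3$, where $x=(x',x_d)$ and $x_d$ is depth. The state is the phase-space density of geometrical optics, and it satisfies

$$A(u)y:=\partial_ty+u\,\frac{\xi}{|\xi|}\cdot\nabla_xy-|\xi|\,\nabla u\cdot\nabla_\xi y=0.\tag{2}$$

We make one change to (1): the residual is multiplied by $e^{-sx_d}$. The function $g$ is the indicator of a convex set $\mathcal U$ of speeds. These speeds increase strictly with depth, are known outside a compact set, and obey an arbitrary bound in a high Sobolev norm. For exact data generated by $u^*\in\mathcal U$, Theorem 1 shows that

$$\widetilde\varphi'(u)(u-u^*)\ \ge\ \widetilde\varphi(u)\ \ge\ \lambda e^{-2sD}\|u-u^*\|_{H^{-1/2}}^2\qquad\text{for all }u\in\mathcal U,$$

provided $s$ is large and $0<\lambda\le e^{2sa}$. Here $a$ and $D$ bound the depths of the unknown region. Thus $u^*$ is the only stationary point.

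The proof has three steps.

1. Partial minimization weights the misfit of each ray by roughly $e^{-2sp}$, where $p$ is the depth that the ray reaches in the current model. This data weight depends on the unknown, although the penalty does not.
2. The linearized problem is stable in this weighted norm, with a loss of derivatives and a constant polynomial in $s$.
3. A smooth error is small where it first appears, and the weight concentrates there. This gains a high power of $s$, which absorbs the nonlinearity and both losses.

Uniqueness and conditional stability for such media are due to Stefanov, Uhlmann and Vasy [6]. Our second step adapts the weighted normal operator of Uhlmann and Vasy [7], in the semiclassical form of Vasy [8]. We include a proof because we need uniformity over $\mathcal U$ in the presence of conjugate points. Unweighted interpolation gives *local* stability for nonlinear inverse problems [9], and our third step is a global counterpart. Transport formulations and layer stripping have been used numerically in [10], [11].

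Using exponential weights to obtain global convergence is the idea behind Klibanov's convexification [12] and the algorithm of [13]. The existing convexifications of travel time tomography and related point-source problems, such as [14], [15], work with truncated or semidiscrete models. To our knowledge, the present result is the first global convergence theorem for a descent method on the untruncated multidimensional problem with caustics allowed.

Section II proves the main theorem and analyzes an inexact gradient method. Section III passes from rays to band-limited waves.

## II. Theory

Fix a smooth background speed $\bar u$, bounded together with all its derivatives, with $\inf\bar u>0$ and $\partial_d\bar u\ge0$. Fix $0<a<D$, a compact set $K\subset\{a\le x_d<D\}$, and any $\gamma,M>0$. The admissible set is

$$\mathcal U=\big\{u:\ \operatorname{supp}(u-\bar u)\subset K,\ \ \|u-\bar u\|_{H^k}\le M,\ \ \partial_du\ge\gamma\ \text{ for }0\le x_d\le D\big\}.$$

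It is closed and convex. Its elements satisfy $\partial_du\ge0$ and $\inf\bar u\le u\le\sup\bar u$ everywhere.

The estimates of this section use a finite number of derivatives of $u$, and that number depends only on $d$. We take $k\ge k_0(d)$ large enough to control them. Constants $c,C>0$ may depend on $\mathcal U$ and on the experiment described next. They do not depend on $u$, $u^*$, $s\ge1$, $\lambda$ or the noise.

**Rays.** Let $\Phi_u^t$ be the flow of

$$\dot x=u\,\xi/|\xi|,\qquad \dot\xi=-|\xi|\nabla u$$

on $Z=\{z=(x,\xi):\xi\ne0\}$. It preserves Lebesgue measure $dz$ and the frequency $u|\xi|$.

Fix a compact neighborhood $K_1$ of $K$ inside $\{0<x_d<D\}$. The component $\xi_d$ never increases along a ray, and at unit frequency it decreases at a uniform rate in the slab $0\le x_d\le D$. Hence a ray that is horizontal at a point $x(0)\in K_1$ satisfies

$$x_d(0)-x_d(t)\ge c\min\{t^2,|t|\}\qquad(t\in\mathbb R).\tag{3}$$

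Choose $T_0$ so that all these rays have $x_d(t)\le-1$ for $|t|\ge T_0$. Fix $T\ge2T_0+1$.

**The experiment.** Define the compact set

$$Z_0=\{(x,\xi):\ x_d\le-1,\ \operatorname{dist}(x,K_1)\le T\sup\bar u,\ 1\le\bar u|\xi|\le2\}.$$

The initial state is a function $y_0\in C_c^\infty(Z;\mathbb R^d)$, supported in $\{x_d<0\}$, with $y_0(x,\xi)=x$ near $Z_0$. The receiver window is a function $\chi(x)\in C_c^\infty(\{x_d<0\})$, with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{supp}y_0$.

Let $I\subset(0,\infty)$ be a compact interval containing all frequencies on $\operatorname{supp}y_0$, and put

$$O=\{(x,\xi):x\in\operatorname{supp}\chi,\ \bar u|\xi|\in I\}.$$

The solution of (2) at time $T$ is $F(u)=y_0\circ\Phi_u^{-T}$. We observe $b$ with

$$\|b-F(u^*)\|_{L^2(O)}\le\delta,\qquad u^*\in\mathcal U.$$

These are surface data. The speed is known above $x_d=0$, and a ray passes below that surface at most once. So $F(u^*)|_O$ is determined by the entry and exit points, directions and travel times of the rays that return within time $T$.

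The reduced function is

$$\widetilde\varphi(u)=\min_{y(0)=y_0}\Big\{\frac12\int_O\chi^4|y(T)-b|^2dz+\frac\lambda2\int_0^T\!\!\int_Ze^{-2sx_d}|A(u)y|^2dz\,dt\Big\}.\tag{4}$$

The minimum runs over all states obtained by integrating along rays a residual of finite weighted norm. The fourth power of $\chi$ is chosen to match Section III. We assume throughout that $0<\lambda\le e^{2sa}$.

For $z\in O$, let $x(t)$ be the position of $\Phi_u^{-t}z$, and define

$$p_u(z)=\max_{0\le t\le T}x_d(t),\qquad \Gamma_u(z)=\int_0^Te^{2sx_d(t)}dt,\qquad w_u=\frac{\chi^4}{\lambda+\chi^4\Gamma_u}.$$

The first lemma is the transport version of a formula in [3], [4].

**Lemma 1 (Partial minimization).** *We have*
$$\widetilde\varphi(u)=\frac\lambda2\int_Ow_u\,|F(u)-b|^2dz.$$

*Proof.* If $R=A(u)y$, then $y(T,z)=F(u)(z)+\varrho(z)$, where $\varrho(z)=\int_0^TR(T-t,\Phi_u^{-t}z)\,dt$. The flow preserves $dz$, so (4) splits into one problem per ray. By the Cauchy–Schwarz inequality and its equality case, the least penalty that produces a given $\varrho$ is $\lambda|\varrho|^2/(2\Gamma_u)$. It remains to minimize $\frac12\chi^4|F(u)-b+\varrho|^2+\lambda|\varrho|^2/(2\Gamma_u)$ over $\varrho$. ∎

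Let $O_K$ consist of those $z\in O$ whose backward ray meets $K$ within time $T$. This set is independent of $u$, since all admissible speeds have the same rays outside $K$. The rest of $O$ contributes only a constant to $\widetilde\varphi$. We write

$$\|G\|_u^2=\int_{O_K}w_u|G|^2dz,$$

and $\langle\cdot,\cdot\rangle_u$ for the associated inner product.

Since $|\dot x|\le C$, we have $cs^{-1}e^{2sp_u}\le\Gamma_u\le Te^{2sp_u}$. On $O_K$ we also have $p_u\ge a$, and so $\lambda\le e^{2sp_u}$. Therefore, on $O_K$,

$$w_u\le\Gamma_u^{-1}\le Cs\,e^{-2sp_u},\qquad\text{and}\qquad w_u\ge c\,e^{-2sp_u}\ \text{ where }\chi=1.\tag{5}$$

The nonlinearity along a ray is controlled by the model error on that ray alone. For $u\in\mathcal U$, put

$$h=u-u^*,\qquad E=F(u)-F(u^*),\qquad H(z)=\max_{|\alpha|\le2,\ 0\le t\le T}|\partial^\alpha h(x(t))|.$$

A prime on $F$, $\Gamma$, $w$ or an objective denotes the derivative in $u$.

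**Lemma 2 (Remainder bound).** *Pointwise on $O$,*
$$|E|\le CH,\qquad|F'(u)h-E|\le CH^2,\qquad|w_u'h|\le CsH\,w_u.$$

*Proof.* Let $X_u$ generate the backward flow. It is linear in $u$. Let $z(t)$ and $z^*(t)$ be the backward rays from $z$ for $u$ and $u^*$. Both remain in a fixed compact subset of $Z$, near which $X_{u^*}$ agrees with a vector field bounded in $C^2(\mathbb R^{2d})$.

The difference $\Delta=z-z^*$ satisfies $\dot\Delta=X_h(z)+X_{u^*}(z)-X_{u^*}(z^*)$. Along $z(t)$ we have $|X_h|+|DX_h|\le CH$. Gronwall's inequality gives $|\Delta|\le CH$. Expanding about $z(t)$ then gives

$$\dot\Delta=X_h(z)+DX_u(z)\Delta-DX_h(z)\Delta+O(|\Delta|^2)=X_h(z)+DX_u(z)\Delta+O(H^2).$$

The first variation $\Delta_1$ of the ray solves this equation without the last term. Hence $|\Delta_1|\le CH$ and $|\Delta-\Delta_1|\le CH^2$. Taylor expansion of $y_0$ proves the first two bounds.

Finally, $|\Gamma_u'h|\le CsH\Gamma_u$. The last bound follows from $w_u'h=-w_u^2\,\Gamma_u'h$ and $w_u\Gamma_u\le1$. ∎

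For the linearized problem we use standard facts from [16, Chapter 4]. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $m>0$ satisfy $m(\xi)\le C\langle\xi-\eta\rangle^Nm(\eta)$. The class $S(m)$ consists of the symbols that are $O(m)$ together with all their derivatives. For $0<\epsilon\le1$:

- Quantizations $\sigma_j(x,\epsilon D)$ of symbols $\sigma_j\in S(m_j)$ compose to an operator with symbol $\sigma_1\sigma_2$ modulo $\epsilon S(m_1m_2)$.
- Symbols in $S(1)$ give uniformly bounded operators on $L^2$.
- If $\sigma\in S(1)$ is real and $\sigma\ge c$, then $\operatorname{Re}\sigma(x,\epsilon D)\ge c-C\epsilon$ (Gårding's inequality).

Each estimate involves only finitely many derivatives of the symbols.

Put $v=\xi/|\xi|$. The ray flow in the variables $(x,v)$ preserves $d\nu=u^{-d}dx\,dv$. It crosses the hypersurface $\Sigma=\{v_d=0,\ 0<x_d<D\}$ transversally, and each ray does so at most once. Flowing out from $\Sigma$ therefore gives coordinates in which $d\nu=d\mu\,dt$, for a positive measure $\mu$ on $\Sigma$. Let $\Sigma_1$ be the part of $\Sigma$ over $K_1$.

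**Lemma 3 (Weighted ray transform).** *For all sufficiently large $s$, all $u\in\mathcal U$, and all continuous real $\phi$ supported in $K$,*
$$\|\phi\|_{H^{-1/2}}^2\le Cs\int_{\Sigma_1}\Big|\int_{\mathbb R}e^{-s(x_d(0)-x_d(t))}\phi(x(t))\,dt\Big|^2d\mu,$$
*where $x(t)$ is the ray through the given point of $\Sigma_1$.*

*Proof.* **Step 1: short segments.** Choose a smooth $0\le\chi_0\le1$, supported in $K_1$ and equal to one near $K$. Let $\zeta_0,\dots,\zeta_J$ be a smooth partition of unity on $[-T_0,T_0]$, with each support contained in an interval of small fixed length $t_0$. Arrange that $\zeta_0=1$ near zero and that the other $\zeta_j$ vanish there. Set

$$W_j=\chi_0(x(0))\,\zeta_j(t)\,e^{-s(x_d(0)-x_d(t))},\qquad \mathcal R_j\phi=\int W_j\,\phi(x(t))\,dt.$$

It suffices to bound $\|\sum_j\mathcal R_j\phi\|_{L^2(\mu)}$ from below. Regard $W_j$ as a function of the point $(x,v)$ reached at time $t$. Expanding the square gives

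$$\|\mathcal R_j\phi\|^2=\iint W_j(x,v)\,W_j(x(\tau),v(\tau))\,\phi(x)\phi(x(\tau))\,d\tau\,d\nu,$$

where the ray now starts at $(x,v)$ and $|\tau|\le t_0$.

Write $x(\tau)-x=\tau V(x,v,\tau)$, so that $V(x,v,0)=u(x)v$. For small $t_0$, the map $(\tau,v)\mapsto(\ell,n)=(\tau|V|,V/|V|)$ is a diffeomorphism onto its image. Thus

$$\|\mathcal R_j\phi\|^2=\iiint N_j(x,\ell,n)\,\phi(x)\phi(x+\ell n)\,d\ell\,dn\,dx\tag{6}$$

with a compactly supported amplitude $N_j$. This is the quadratic form of the operator with symbol $\iint N_je^{i\ell n\cdot\xi}d\ell\,dn$. Two integrations by parts in $\ell$, together with

$$\int_{S^{d-1}}\langle n\cdot\xi\rangle^{-2}dn\le C\langle\xi\rangle^{-1},\tag{7}$$

show that the symbol belongs to $S(\langle\xi\rangle^{-1})$.

For $j\ge1$, inequality (3) makes $N_j$ and its derivatives $O(e^{-cs})$. Hence

$$\|\mathcal R_j\phi\|\le Ce^{-cs}\|\phi\|_{H^{-1/2}}\qquad(j\ge1).\tag{8}$$

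Each segment is estimated separately, so conjugate points cause no difficulty.

**Step 2: the turning segment.** For $j=0$ the chord is nearly horizontal. Write $\ell n=t(\omega,\theta)$, with $\omega\in S^{d-2}$ and $|t|,|\theta|\le Ct_0$. With respect to $dt\,d\theta\,d\omega\,dx$, the amplitude in (6) has the form $Ne^{-sQ}$. Here $N$ is compactly supported and independent of $s$, and $N=u(x)^{-d-1}$ when $t=\theta=0$ and $x$ is near $K$. The function $Q$ is the sum of the heights of the two endpoints above the turning point.

Put $\kappa=\partial_du/u$. The ray equations give $\dot x_d=uv_d$ and $\dot v_d=-\partial_du+O(v_d)$. So a point with direction $v$ lies at height $v_d^2/(2\kappa)+O(|v_d|^3)$ above the turning point. At the two ends of the chord, $v_d=\theta\pm\kappa t/2+O(t^2+\theta^2)$. Consequently

$$Q=\frac{\theta^2}{\kappa(x)}+\frac{\kappa(x)t^2}{4}+O(|t|^3+|\theta|^3).$$

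Take $t_0$ small enough that $Q\ge c(t^2+\theta^2)$ in the range above.

Set $\epsilon=s^{-1/2}$ and substitute $(\epsilon t,\epsilon\theta)$ for $(t,\theta)$. By Taylor's formula in $\epsilon$, for $x$ near $K$ the amplitude becomes

$$u^{-d-1}e^{-\theta^2/\kappa-\kappa t^2/4}+\epsilon\widetilde N_\epsilon,$$

where $\widetilde N_\epsilon$ and its derivatives in $(x,t)$ are uniformly $O(e^{-c(t^2+\theta^2)})$. Only $x\in K$ contributes to (6). We may therefore cut off $\widetilde N_\epsilon$ in $x$, and modify $\kappa$ away from $K$ so that it is bounded below on $\mathbb R^d$. We obtain

$$\|\mathcal R_0\phi\|^2=\epsilon^2\big\langle(\sigma+\epsilon\widetilde\sigma)(x,\epsilon D',\epsilon^2D_d)\phi,\phi\big\rangle,$$

where $\sigma$ and $\widetilde\sigma$ are the integrals of the Gaussian term and of $\widetilde N_\epsilon$ against $e^{it(\omega,\theta)\cdot\xi}\,dt\,d\theta\,d\omega$.

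Both symbols are bounded in $S(\langle\xi\rangle^{-1})$. To see this, integrate by parts twice in $t$ and apply (7) with $n=(\omega,\theta)/\langle\theta\rangle$ and $dn=\langle\theta\rangle^{-d}d\theta\,d\omega$.

**Step 3: positivity.** Evaluating the Gaussian integrals, first in $\theta$ and then in $t$, gives

$$\sigma(x,\xi)=\frac{2\pi}{u^{d+1}\langle\xi_d\rangle}\int_{S^{d-2}}\exp\Big(-\frac{(\omega\cdot\xi')^2}{\kappa\langle\xi_d\rangle^2}\Big)d\omega.$$

Because $d\ge3$, the set $\{\omega:|\omega\cdot\xi'|\le\langle\xi_d\rangle\}$ has measure at least $c\min\{1,\langle\xi_d\rangle/|\xi'|\}$. Hence $\sigma\ge c\langle\xi\rangle^{-1}$.

Let $m_\epsilon(\xi)=\langle(\xi',\epsilon\xi_d)\rangle$ and $\Lambda=m_\epsilon(\epsilon D)^{1/2}$. The weights $m_\epsilon$ and their powers satisfy the hypotheses of the calculus uniformly in $\epsilon$. Up to an operator of norm $O(\epsilon)$, the product

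$$\Lambda\,(\sigma+\epsilon\widetilde\sigma)(x,\epsilon D',\epsilon^2D_d)\,\Lambda$$

has the semiclassical symbol $m_\epsilon(\xi)\sigma(x,\xi',\epsilon\xi_d)$. This symbol is bounded in $S(1)$ and is at least $c$. For small $\epsilon$, Gårding's inequality yields

$$\|\mathcal R_0\phi\|^2\ge c\epsilon^2\|\Lambda^{-1}\phi\|_{L^2}^2\ge cs^{-1}\|\phi\|^2_{H^{-1/2}}.$$

For large $s$, this dominates the terms in (8). ∎

**Corollary 1.** *For all sufficiently large $s$,*
$$\|e^{-sx_d}h\|_{H^{-1/2}}\le C\sqrt s\,\|F'(u)h\|_u.$$

*Proof.* Take a ray through $\Sigma_1$ with frequency in $[1,2]$. Let $z$ be its phase-space point at a time in $[T_0,T_0+1]$. Both $z$ and $\Phi_u^{-T}z$ lie in $Z_0$, and $p_u(z)$ is the turning depth.

Let $x_1(t)$ be the first variation of the position when $u$ moves in the direction $h$ and $z$ stays fixed. The variation of $\xi/|\xi|$ is orthogonal to $\xi$, so

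$$\frac d{dt}(\xi\cdot x_1)=-|\xi|\nabla u\cdot x_1+|\xi|(h+\nabla u\cdot x_1)=|\xi|h.$$

The variation vanishes at $z$. At the other end it equals $F'(u)h(z)$, because $y_0=x$ there. Since $u|\xi|$ is constant,

$$\Big|\int_{\mathbb R}\frac hu(x(t))\,dt\Big|\le C|F'(u)h(z)|.$$

The left side vanishes unless $z\in O_K$. Multiply by $e^{-sp_u(z)}$, square, and integrate over $\Sigma_1$, the time and the frequency. These variables parametrize $z$ injectively, and their product measure is comparable to $dz$. Now use the lower bound in (5), and Lemma 3 with $\phi=e^{-sx_d}h/u$. Multiplication by $u$ is bounded on $H^{-1/2}$, which gives the claim. ∎

The next lemma makes the argument global. It bounds a quadratic expression in $h$ by a small multiple of a weak norm of $h$, with no smallness assumption on $h$.

**Lemma 4 (Weighted interpolation).** *Let $r\ge5+d/2$ be an integer, and let $h$ be compactly supported with $\|h\|_{C^r}\le M_1$. For $s\ge1$, $|\alpha|\le2$ and $x\in\mathbb R^d$,*
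$$e^{-sx_d}|\partial^\alpha h(x)|^2\le C(d,r,M_1)\,s^{6+d/2-r}\,\|e^{-sx_d}h\|_{H^{-1}}.$$

*Proof.* Let $B$ be the open unit ball centered at $(0,\dots,0,-2)$. Monomials are linearly independent on $B$. So there is $\psi\in C_c^\infty(B)$ with $\int\psi P=\partial^\alpha P(0)$ for every polynomial $P$ of degree less than $r$.

Put $\psi_\ell(X)=\ell^{-d-|\alpha|}\psi((X-x)/\ell)$. Taylor's formula gives a constant $C_1\ge M_1$ such that

$$\Big|\partial^\alpha h(x)-\int\psi_\ell h\Big|\le C_1\ell^{r-2}\qquad(0<\ell\le1).$$

Assume $\partial^\alpha h(x)\ne0$, and choose $\ell\le1$ so that $|\partial^\alpha h(x)|=2C_1\ell^{r-2}$. On the support of $\psi_\ell$ we have $X_d\le x_d-\ell$. Therefore

$$\begin{aligned}\tfrac12|\partial^\alpha h(x)|&\le\|e^{sX_d}\psi_\ell\|_{H^1}\|e^{-sX_d}h\|_{H^{-1}}\\&\le Cs\,\ell^{-3-d/2}e^{sx_d-s\ell}\,\|e^{-sX_d}h\|_{H^{-1}}.\end{aligned}$$

Multiply by $e^{-sx_d}|\partial^\alpha h(x)|=2C_1e^{-sx_d}\ell^{r-2}$. The result follows from $\ell^{r-5-d/2}e^{-s\ell}\le Cs^{5+d/2-r}$. ∎

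Call $u$ *stationary* on a convex set if $\widetilde\varphi'(u)(\tilde u-u)\ge0$ for every $\tilde u$ in that set. This includes all local minimizers, also those on the boundary.

**Theorem 1 (No spurious stationary points).** *Let $d\ge3$ and $k\ge k_0(d)$, and let $\mathcal U$ and the experiment be as above. There is $s_0$, depending only on them, with the following property. For all $s\ge s_0$, all $0<\lambda\le e^{2sa}$, all $u,u^*\in\mathcal U$, and all data with $\|b-F(u^*)\|_{L^2(O)}\le\delta$,*

$$\widetilde\varphi(u)-\widetilde\varphi(u^*)\ge\lambda\big(e^{-2sD}\|u-u^*\|^2_{H^{-1/2}}-\delta^2\big),\tag{9}$$

$$\widetilde\varphi'(u)(u-u^*)\ge\widetilde\varphi(u)-\widetilde\varphi(u^*)-\lambda\delta^2.\tag{10}$$

*Every stationary point on $\mathcal U$ therefore satisfies*
$$\|u-u^*\|_{H^{-1/2}}\le\sqrt2\,e^{sD}\delta.$$
*If $\delta=0$, then $\widetilde\varphi$ is star-convex about $u^*$, and $u^*$ is its only stationary point.*

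*Proof.* Apply Lemma 4 with $r\ge9+d/2$. Every point on the backward ray from $z$ has depth at most $p_u(z)$, and $O_K$ has finite measure. Hence (5) and Corollary 1 give

$$\|H^2\|_u\le C\sqrt s\,\sup_{x,\,|\alpha|\le2}e^{-sx_d}|\partial^\alpha h(x)|^2\le Cs^{-5/2}\|e^{-sx_d}h\|_{H^{-1/2}}\le Cs^{-2}\|F'(u)h\|_u.$$

By Lemma 2, it follows that $\|F'(u)h\|_u\le2\|E\|_u$ for large $s$. Thus

$$\|F'(u)h-E\|_u+\|H^2\|_u\le Cs^{-2}\|E\|_u.\tag{11}$$

This is a form of the tangential cone condition of [17], valid on all of $\mathcal U$.

Let $\eta=b-F(u^*)$. By (5), for every admissible speed,

$$\|\eta\|_u^2\le Cse^{-2sa}\delta^2.\tag{12}$$

Up to an additive constant, $\widetilde\varphi/\lambda$ equals $J(u)=\frac12\|E-\eta\|_u^2$. For large $s$,

$$J(u)-J(u^*)\ge\tfrac14\|E\|_u^2-\tfrac12\|\eta\|_u^2-\tfrac12\|\eta\|_{u^*}^2\ge\tfrac14\|E\|_u^2-\delta^2.$$

Let $D_1<D$ be the greatest depth in $K_1$. Multiplication by $\chi_0e^{sx_d}$ has norm at most $Cse^{sD_1}$ on $H^{-1/2}$. For large $s$, Corollary 1 then gives

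$$\|h\|_{H^{-1/2}}\le Cs^{3/2}e^{sD_1}\|E\|_u\le\tfrac12e^{sD}\|E\|_u.$$

This proves (9).

For (10), differentiate both the misfit and the weight:

$$J'(u)h-J(u)=\tfrac12\|E\|_u^2-\tfrac12\|\eta\|_u^2+\langle E-\eta,F'(u)h-E\rangle_u+\tfrac12\int_{O_K}(w_u'h)|E-\eta|^2dz.$$

By (11), the inner product is at most $Cs^{-2}(\|E\|_u^2+\|\eta\|_u^2)$ in absolute value. By Lemma 2, the bound $H\le C$ and (11), the last term is at most

$$Cs\int_{O_K}w_uH(|E|^2+|\eta|^2)\le Cs\|H^2\|_u\|E\|_u+Cs\|\eta\|_u^2\le Cs^{-1}\|E\|_u^2+Cs\|\eta\|_u^2$$

in absolute value. For large $s$, inequality (12) yields

$$J'(u)h-J(u)\ge-Cs^2e^{-2sa}\delta^2\ge-\delta^2.$$

Since $J(u^*)\ge0$, this proves (10). At a stationary point the left side of (10) is nonpositive, and the error bound follows from (9). ∎

### A. Convergence with inexact gradients

As in [1], we allow errors in the gradient. The functions $F(u)$ and $\Gamma_u$ have bounded first and second derivatives with respect to $u\in H^k$, uniformly on $\mathcal U$. On $O_K$ we also have $w_u\le\Gamma_u^{-1}$ and $w_u'=-w_u^2\Gamma_u'$. For fixed $s$ and $\delta\le1$, the $H^k$ gradient of $J$ therefore has a Lipschitz constant $L$ on $\mathcal U$ that is independent of $\lambda$.

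Consider the iteration

$$u_{j+1}=\operatorname{proj}_{\mathcal U}(u_j-L^{-1}g_j),\qquad\|g_j-\nabla J(u_j)\|_{H^k}\le\varepsilon_j,$$

where the projection is taken in $H^k$.

**Corollary 2 (Global convergence).** *Under the assumptions of Theorem 1, with $\delta\le1$, every starting point $u_0\in\mathcal U$ gives*
$$\frac1N\sum_{j=1}^N\|u_j-u^*\|_{H^{-1/2}}^2\le2e^{2sD}\Big(\delta^2+\frac{LM^2+M\sum_{j<N}\varepsilon_j}{N}\Big).$$
*With exact gradients, $\|u_N-u^*\|^2_{H^{-1/2}}$ satisfies the same bound.*

*Proof.* Unmarked norms and inner products are those of $H^k$. The projection satisfies

$$\langle g_j,u_{j+1}-u^*\rangle\le\tfrac L2\big(\|u_j-u^*\|^2-\|u_{j+1}-u^*\|^2-\|u_{j+1}-u_j\|^2\big).$$

Combine this with the quadratic upper bound for $J$ at $u_j$, inequality (10), and $\operatorname{diam}\mathcal U\le2M$. The result is

$$J(u_{j+1})-J(u^*)\le\tfrac L2\big(\|u_j-u^*\|^2-\|u_{j+1}-u^*\|^2\big)+\delta^2+2M\varepsilon_j.$$

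Sum over $j$ and apply (9). With exact gradients, $J(u_j)$ is nonincreasing, so its last value is at most its average. ∎

Interpolation with the $H^k$ bound turns these estimates into Hölder estimates in every Sobolev norm of order below $k$. In particular, with exact data and gradients, the iterates converge uniformly to $u^*$.

## III. Band-Limited Acoustic Waves

We now apply the same penalty at finite frequency, taking correlations of waves as the state. The principle that objectives built from pseudodifferential operators depend smoothly on the speed at high frequency is due to Stolk and Symes [18]. Theorem 1 supplies the global information.

Let $0<\hbar\le1$ be the wavelength scale, and let $L_u=-\nabla\cdot(u^2\nabla)$. Choose a real $\beta\in C_c^\infty(0,\infty)$ with $\beta(\tau^2)=\tau$ for $\tau$ near $I$. Put

$$P_u=\beta(\hbar^2L_u),\qquad U_u(t)=e^{-itP_u/\hbar}.$$

On the frequency band $\hbar^{-1}I$, the group $U_u$ propagates solutions of the acoustic equation $\partial_t^2\psi+L_u\psi=0$. Linear combinations $Y$ of the correlations $\psi\otimes\overline\psi$ satisfy

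$$A_\hbar(u)Y:=\partial_tY+\tfrac i\hbar[P_u,Y]=0.$$

Write $\operatorname{Op}$ for semiclassical Weyl quantization. We use the normalized Hilbert–Schmidt norm $\|Y\|_\hbar^2=(2\pi\hbar)^d\operatorname{tr}Y^*Y$, summed over components. Then $\|\operatorname{Op}(y)\|_\hbar=\|y\|_{L^2}$. Set

$$Y_0=\chi\operatorname{Op}(y_0)\chi,\qquad F_\hbar(u)=U_u(T)Y_0U_u(T)^*.$$

The exact data are $\chi F_\hbar(u^*)\chi$. They are determined by $\chi U_{u^*}(T)\chi$. This operator equals $\chi^2$ plus a time filter applied to the recordings $\chi\cos(t\sqrt{L_{u^*}})\chi$, $t\in\mathbb R$, and the filter passes only frequencies comparable to $1/\hbar$. Thus all sources and receivers lie above the surface, and no low frequencies are used.

Let $\rho(x)$ be smooth, bounded with all its derivatives, and equal to $x_d$ within distance $T\sup\bar u$ of $\operatorname{supp}\chi$. Given data $B$, define

$$\widetilde\varphi_\hbar(u)=\min_{Y(0)=Y_0}\Big\{\frac12\|\chi Y(T)\chi-B\|_\hbar^2+\frac\lambda2\int_0^T\|e^{-s\rho}A_\hbar(u)Y\|_\hbar^2\,dt\Big\}.$$

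**Theorem 2 (Finite frequency).** *In the setting of Theorem 1, fix $s\ge s_0$ and $0<\lambda\le e^{2sa}$. Let $\mathcal V\subset\mathcal U$ be convex and bounded in $C^j$ for every $j$. Suppose that $u^*\in\mathcal V$ and $\|B-\chi F_\hbar(u^*)\chi\|_\hbar\le\delta\le1$. Then every stationary point of $\widetilde\varphi_\hbar$ on $\mathcal V$ satisfies*
$$\|u-u^*\|_{H^{-1/2}}^2\le C(\hbar+\delta).$$
*The constant may depend on $\mathcal V$, $s$ and $\lambda$, but not on $\hbar$, $\delta$ or $u^*$.*

*Proof.* **Step 1: partial minimization.** By Duhamel's formula, a weighted residual $R(t)$ changes the predicted data by

$$\mathcal SR=\int_0^T\chi U_u(T-t)e^{s\rho}R(t)U_u(T-t)^*\chi\,dt.$$

Therefore $\mathcal S\mathcal S^*V=\chi G_u\chi V\chi^2$, where $G_u=\int_0^TU_u(t)e^{2s\rho}U_u(t)^*dt$.

Put $\mathcal E=\chi F_\hbar(u)\chi-B$ and $V=(\lambda+\mathcal S\mathcal S^*)^{-1}\mathcal E$. Minimizing over $R$ gives $\widetilde\varphi_\hbar(u)=\frac\lambda2\langle V,\mathcal E\rangle_\hbar$. With $h=u-u^*$, differentiation gives

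$$\widetilde\varphi_\hbar'(u)h=\lambda\operatorname{Re}\langle V,\chi(F_\hbar'(u)h)\chi\rangle_\hbar-\frac\lambda2\langle V,\chi(G_u'h)\chi V\chi^2\rangle_\hbar.\tag{13}$$

**Step 2: expansions.** We use the functional calculus [19, Chapter 8] and Egorov's theorem [16, Chapter 11].

The first says that $P_u$ has a full symbol expansion in $S(1)$, with leading term $\beta(u^2|\xi|^2)$. The second says that, for $\sigma\in S(1)$ and bounded $t$, the operator $U_u(t)\operatorname{Op}(\sigma)U_u(t)^*$ has a full expansion in powers of $\hbar$. Its leading symbol is $\sigma$ composed with the backward Hamiltonian flow of that leading term. This flow agrees with $\Phi_u^{-t}$ for frequencies in $I$.

The remainders are uniform over $\mathcal V$ in operator norm. For compactly supported $\sigma$ they are also uniform in $\|\cdot\|_\hbar$, since they are time integrals of unitary conjugates of operators with Schwartz symbols.

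These expansions can be differentiated along the segment $u_\theta=u^*+\theta h$. Their coefficients are smooth in $\theta$, being obtained by differentiation and integration along the flow. The Helffer–Sjöstrand formula gives $\|\partial_\theta^jP_{u_\theta}\|\le C$ for $j\le2$, because the $\theta$-derivatives of $\hbar^2L_{u_\theta}$ are uniformly bounded relative to that operator. Duhamel's formula then gives $\|\partial_\theta^jU_{u_\theta}\|\le C\hbar^{-j}$.

A remainder of size $O(\hbar^4)$ therefore has second $\theta$-derivative $O(\hbar^{-2})$, in either norm. A one-sided difference quotient with step $\hbar^3$ shows that its first derivative at $\theta=1$ is $O(\hbar)$.

Since $Y_0=\operatorname{Op}(y_0)+O(\hbar^\infty)$, we conclude that

$$F_\hbar(u)=\operatorname{Op}(F(u))+O(\hbar),\qquad F_\hbar'(u)h=\operatorname{Op}(F'(u)h)+O(\hbar)$$

in $\|\cdot\|_\hbar$. Likewise, up to $O(\hbar)$ in operator norm, $G_u$ and $G_u'h$ are quantizations of symbols in $S(1)$ that equal $\Gamma_u$ and $\Gamma_u'h$ on $O$.

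**Step 3: comparison with rays.** The symbol

$$v_0=\frac{\chi^2E}{\lambda+\chi^4\Gamma_u}$$

is smooth and supported in $O$. By Step 2 and the composition formula,

$$\|(\lambda+\mathcal S\mathcal S^*)\operatorname{Op}(v_0)-\mathcal E\|_\hbar\le C(\hbar+\delta).$$

As $\mathcal S\mathcal S^*\ge0$, it follows that $\|V-\operatorname{Op}(v_0)\|_\hbar\le C(\hbar+\delta)$. Substitution in (13) gives

$$\widetilde\varphi_\hbar'(u)h=\lambda\int_O\Big(w_uE\cdot F'(u)h-\tfrac12w_u^2(\Gamma_u'h)|E|^2\Big)dz+O(\hbar+\delta).$$

The main term is $\widetilde\varphi'(u)h$ for exact ray data. By Theorem 1, it is at least $\lambda e^{-2sD}\|h\|^2_{H^{-1/2}}$. At a stationary point the left side is nonpositive, which proves the theorem. ∎

## IV. Conclusions

We considered speeds in three or more dimensions that increase strictly with depth, are known outside a compact set, and obey a high-order Sobolev bound of any size. For $s\ge s_0$ and $0<\lambda\le e^{2sa}$, weighted partial minimization has three properties.

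1. With exact ray data, the true speed is the only stationary point. With noisy data, every stationary point lies within a fixed multiple of the noise level of it in $H^{-1/2}$.
2. Projected gradient descent reaches that accuracy from every admissible model, at a rate independent of $\lambda$.
3. For smooth speeds and band-limited wave correlations, all stationary points approach the true speed as the wavelength and the noise tend to zero. The weight is independent of frequency.

We have not computed $k_0$ or $s_0$, and the noise amplification $e^{sD}$ may be very large, so we make no claim about practical performance. The third property concerns the equation for correlations. It does not cover the usual penalty on individual wavefields, which is the setting of the counterexample in [3].
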